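# Trading Time for Rounds in Agnostic Batch Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner that buys labels in batches spends three resources: labels, rounds, and computation. We study how they trade off in the agnostic setting, when the concept space $\mathbb C$ and the unlabeled distribution are given explicitly in an input of length $S$. The answer depends on how the desired excess error $\epsilon$ compares with the noise bound $\nu$.

If $\epsilon$ is at least a large constant multiple of $\nu$, then for every fixed $k$ a polynomial-time learner uses $k$ batches and $O(\log|\mathbb C|)$ times the labels of the best $k$-batch learner. The latter is held to noise and accuracy requirements that are stricter by a constant factor.

If $\epsilon$ may be much smaller than $\nu$, there is a three-way tradeoff. For every fixed $r$ and $\gamma\in(0,1)$, we construct problems that an improper learner can solve with $n$ labels in two batches, or with $n$ labels in polynomial time using $r+2$ batches. Unless SAT has circuits of quasi-polynomial size, no polynomial-time learner solves them all with $r$ batches and $2^{(\log S)^{1-\gamma}}n$ labels.

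## 1 Introduction

When labels come from a laboratory or a panel of experts, each round of requests carries a delay and a set-up charge. It is then worthwhile to plan ahead. If we can foresee which follow-up questions might become necessary, we can put them in an earlier batch and save a round. Planning takes computation, however, and one would like to know how many rounds computation can save.

Yang and Carbonell [1] studied the tradeoff between rounds and labels, by analyzing batch versions of disagreement-based algorithms. They closed by proposing the study of labels, rounds, and running time together. We take up that question. We compare with the best learner for the particular concept space and distribution at hand, and we allow time polynomial in the full table of the concept space. Fitting a classifier to data is then easy, so the question isolates the difficulty of choosing the requests.

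Earlier results in this model suggest that computation is worth little. For noise-free sequential learning, a greedy rule is within a logarithmic factor of optimal [2]. Price and Zhou [3] obtain a factor $O(\log|\mathbb C|)$ for agnostic sequential learning when $\epsilon$ is a large multiple of $\nu$, up to constant factors in both parameters. They also show that a logarithmic factor is NP-hard to avoid.

For batches, Chen and Krause [4] show that a greedy rule competes with the best policy of the same batch size in adaptive submodular problems. There the approximation factor multiplies the number of rounds. Ghuge, Gupta, and Nagarajan [5] compare $r$ rounds with full adaptivity, and find a gap of roughly $|\mathbb C|^{1/r}$ that is information-theoretic. Gentile, Wang, and Zhang [6] obtain minimax rates under noise conditions with logarithmically many rounds. Tradeoffs between time and sample size are known in passive learning [7, 8], but they concern learners that lack the time to enumerate the concept space.

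We prove two results for agnostic learning.

- When $\epsilon$ is a large multiple of $\nu$, the guarantee of [3] can be obtained against the best $k$-batch learner with *no additional batches*, in polynomial time for every fixed $k$ (Theorem 3.1).
- For general $\epsilon$, and assuming SAT has no quasi-polynomial circuits, *no constant number of batches* lets an efficient learner approach the best *two-batch* learner, even within an almost polynomial factor in labels (Theorem 4.1). On the instances that defeat $r$ batches, $r+2$ batches remove the difficulty.

The second is our main result. To our knowledge, the previously known hardness factors for explicitly given concept spaces are logarithmic.

The proofs use several existing ideas. Capping the density of requests, and corrupting labels toward a majority vote, come from the sequential analysis of [3]. Our bound for exponential weights is a standard one [9]. Locating the noisy points before spending many labels on them is in the spirit of [10, 11]. The lower bound is organized like a pointer-chasing argument [12], and its last step adapts arguments about selective and membership-comparable sets [13, 14].

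## 2 Definitions and Notation

There is a finite instance space $\mathcal X$, a known distribution $\mathcal D$ on $\mathcal X$, and a set $\mathbb C$ of $N\ge2$ classifiers $h:\mathcal X\to\{-1,+1\}$. An unknown function $\eta:\mathcal X\to[0,1]$ governs the labels. A request at $x$ returns $+1$ with probability $\eta(x)$, independently of all other requests, and a point may be requested repeatedly. This is the protocol of [1] on a finite space with known marginal.

We write $\mathrm{er}(h)=\mathbb P(h(X)\ne Y)$, and $h^*$ for a minimizer of $\mathrm{er}$ in $\mathbb C$. Let $\mathrm{DIS}(g,h)=\{x:g(x)\ne h(x)\}$. The distance between $g$ and $h$ is $\mathcal D(\mathrm{DIS}(g,h))$, and $\mathrm B(h,\rho)$ is the set of members of $\mathbb C$ within distance $\rho$ of $h$. For a function $u$ on $\mathcal X$, let $u(A)=\sum_{x\in A}u(x)$.

A *$k$-batch learner* is a randomized procedure that submits at most $k$ multisets of requests, each chosen after seeing the answers to the earlier ones. It then returns a classifier $\hat h$, which need not belong to $\mathbb C$. Bounds on the numbers of batches and requests must hold for every sequence of answers.

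**Definition 2.1.** A learner *solves* $(\nu,\epsilon)$ if, for every $\eta$ with $\mathrm{er}(h^*)\le\nu$, it achieves $\mathrm{er}(\hat h)\le\mathrm{er}(h^*)+\epsilon$ with probability at least $0.99$. We let $\mathrm{OPT}_k(\nu,\epsilon)$ be the least number of requests with which a $k$-batch learner, of unlimited running time, solves $(\nu,\epsilon)$ on the given $(\mathcal X,\mathcal D,\mathbb C)$.

The *input* consists of the table of all values $h(x)$, the rational numbers $\mathcal D(x),\nu,\epsilon$, and an integer $n\ge1$ in unary. Its length is $S$. As in [3], we allow a constant slack $\lambda\ge1$: we ask an efficient learner to solve $(\nu,\epsilon)$ given that $n\ge\mathrm{OPT}_k(\lambda\nu,\epsilon/\lambda)$. We write $\log$ for the binary logarithm. *Quasi-polynomial* in $S$ means $2^{(\log S)^{O(1)}}$.

## 3 Batch Mode Active Learning with Low Noise: $k$-batch Plan

We first treat the case in which $\epsilon$ is large relative to $\nu>0$. Our learner summarizes batch $j$ by one classifier $f_j\in\mathbb C$, and prepares in advance for every sequence $f=(f_1,\dots,f_k)$ of summaries. Write $f_{<j}=(f_1,\dots,f_{j-1})$. In this section, set

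$$\lambda=2500,\qquad \Delta=\lceil50\ln N\rceil,\qquad \kappa=\frac{\Delta}{50\nu},\qquad m=5000\,\Delta n,\qquad \rho=4\lambda\nu+\frac{2\epsilon}{\lambda}.$$

A *plan* consists of a function $u_{f_{<j}}:\mathcal X\to[0,\infty)$ for each $j\le k$ and each $f_{<j}$, together with a distribution $p_f$ on $\mathbb C$ for each $f\in\mathbb C^k$. The value $u_{f_{<j}}(x)$ will be the expected number of requests at $x$ in batch $j$. For all $f\in\mathbb C^k$, $x\in\mathcal X$, and $h\in\mathbb C$, we require

$$\sum_{j=1}^k u_{f_{<j}}(x)\le\kappa\mathcal D(x),\qquad \sum_{j=1}^k u_{f_{<j}}(\mathcal X)\le m,\tag{1}$$

$$p_f(\mathrm B(h,\rho))+\frac1\Delta\sum_{j=1}^k u_{f_{<j}}(\mathrm{DIS}(h,f_j))\ge0.9.\tag{2}$$

These constraints are linear. The first limits how many answers the noise can affect. The second says that either the output is near $h$, or the summaries differ from $h$ on many requested points.

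---

Algorithm: $k$-batch Plan$(n)$

1. Find a plan satisfying (1) and (2), and let $\mu_0$ be uniform on $\mathbb C$
2. For $j=1,\dots,k$
3. &emsp; Form a batch by $m$ independent trials, each adding $x$ with probability $u_{f_{<j}}(x)/m$ and adding nothing with the remaining probability
4. &emsp; If the total number of requests would exceed $10m$, return any member of $\mathbb C$
5. &emsp; Request the labels, and let $\mathrm{mis}_j(h)$ be the number of mistakes of $h$ on them
6. &emsp; Let $\mu_j(h)\propto\mu_{j-1}(h)2^{-\mathrm{mis}_j(h)}$, and draw $f_j\sim\mu_j$
7. Return $\hat h\sim p_f$

---

**Theorem 3.1.** *Suppose $\epsilon\ge13\lambda\nu>0$ and $n\ge\mathrm{OPT}_k(\lambda\nu,\epsilon/\lambda)$, where $\lambda=2500$. Then a constant number of parallel copies of $k$-batch Plan$(n)$ solve $(\nu,\epsilon)$ with $k$ batches and $O(n\log N)$ requests, in time polynomial in $S$ and $N^k$. The constants do not depend on $k$.*

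*Proof.* We first show that a plan exists. The pairs $(u,p)$ satisfying (1) form a compact convex set. By the minimax theorem, it suffices to take an arbitrary random pair $(h,f)\in\mathbb C\times\mathbb C^k$, and to find $(u,p)$ satisfying (1) for which (2) holds in expectation.

Let $\mathcal F_j=\sigma(f_1,\dots,f_j)$ and $\tau=1/(100n)$, and define

$$q_j(x)=\mathbb P\big(f_j(x)\ne h(x)\mid\mathcal F_{j-1}\big).$$

Let $J(x)$ be the first $j\le k$ with $q_j(x)>\tau$, and let $U_j=\{x:J(x)=j\}$. Let $T$ be the first $j\le k$ with $\kappa\mathcal D(U_1\cup\dots\cup U_j)>m$. In both definitions the value is $\infty$ if there is no such $j$. The set $U_j$ and the event $\{T=j\}$ are $\mathcal F_{j-1}$-measurable.

Abbreviate $u_j=u_{f_{<j}}$. For $j<T$, set $u_j=\kappa\mathcal D\,\mathbb I_{U_j}$. For $j=T$, scale this function down so that the cumulative total is exactly $m$. For $j>T$, and after histories of probability zero, set $u_j=0$. Then (1) holds. Put

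$$\Phi=\mathbb E\sum_j u_j(\mathrm{DIS}(h,f_j))=\mathbb E\sum_j\sum_x u_j(x)q_j(x).$$

If $\Phi\ge\Delta$, any $p$ will do, so suppose $\Phi<\Delta$. When $T\le k$, the last double sum is at least $\tau m=50\Delta$. Hence $\mathbb P(T\le k)\le0.02$.

Let $g_j(x)$ be a most likely value of $h(x)$ given $\mathcal F_j$. For $i\le j$ and any event $E\in\mathcal F_j$,

$$\mathbb P\big(E,\ g_j(x)\ne h(x)\big)\le\mathbb P\big(E,\ f_i(x)\ne h(x)\big).\tag{3}$$

Define a labeling $y$ by $y(x)=g_{J(x)}(x)$ if $J(x)<T$, and $y(x)=h(x)$ otherwise. By (3), the expected distance between $y$ and $h$ is at most $\Phi/\kappa\le50\nu$. So this distance exceeds $\lambda\nu$ with probability at most $0.02$.

Let $\mathcal A$ be a $k$-batch learner that solves $(\lambda\nu,\epsilon/\lambda)$ with $n$ requests. Run it with independent coins on the deterministic labels $y$. With probability at least $0.97$, its output is within $2\lambda\nu+\epsilon/\lambda$ of $h$. In that case, the member of $\mathbb C$ nearest to its output lies in $\mathrm B(h,\rho)$.

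We now imitate this run using only $f$ and the same coins. Answer a request at $x$ in batch $j$ by $g_{\min\{j,J(x)\}}(x)$. These answers are $\mathcal F_j$-measurable, so batch $j$ of the imitation is determined by $\mathcal F_{j-1}$ and the coins. When $T=\infty$, such an answer can differ from $y(x)$ only if $J(x)>j$ and one of the following holds:

- $g_j(x)\ne h(x)$;
- $J(x)\le k$ and $g_{J(x)}(x)\ne h(x)$.

On $\{J(x)>j\}$, each of these events has conditional probability at most $q_j(x)\le\tau$ given $\mathcal F_{j-1}$. This follows from (3), summed over the possible values of $J(x)$ in the second case. The two runs therefore differ with probability at most $2\tau n+\mathbb P(T\le k)\le0.04$.

Let $p_f$ be the law, given $f$, of the member of $\mathbb C$ nearest to the imitation's output. Then $\mathbb E\,p_f(\mathrm B(h,\rho))\ge0.93$, so a plan exists.

Next we analyze the algorithm for an $\eta$ with $\mathrm{er}(h^*)\le\nu$, at first ignoring Step 4. Now $u_j$ denotes the function used in batch $j$. Let

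$$\ell_j(h)=\sum_xu_j(x)\,\mathbb P(Y\ne h(x)\mid X=x),\qquad Z_j=\sum_h\mu_{j-1}(h)2^{-\mathrm{mis}_j(h)}.$$

Given the past, $2^{-\mathrm{mis}_j(h)}$ has expectation $(1-\ell_j(h)/(2m))^m\le e^{-\ell_j(h)/2}$. Thus

$$\mathbb E\big[Z_je^{\ell_j(f_j)/2}\big]=\mathbb E\sum_h\mu_{j-1}(h)2^{-\mathrm{mis}_j(h)}e^{\ell_j(h)/2}\le1,$$

and Jensen's inequality gives $\mathbb E\,\ell_j(f_j)\le-2\,\mathbb E\ln Z_j$. We also have $\prod_jZ_j\ge N^{-1}2^{-\sum_j\mathrm{mis}_j(h^*)}$. By (1),

$$\mathbb E\sum_j\mathrm{mis}_j(h^*)=\mathbb E\sum_j\ell_j(h^*)\le\kappa\nu=\Delta/50.$$

Since $u_j(\mathrm{DIS}(h^*,f_j))\le\ell_j(f_j)+\ell_j(h^*)$, it follows that

$$\mathbb E\sum_ju_j(\mathrm{DIS}(h^*,f_j))\le2\ln N+(2\ln2+1)\Delta/50\le\Delta/10.$$

By (2), $\hat h\in\mathrm B(h^*,\rho)$ with probability at least $0.8$. The expected number of requests is at most $m$, so Step 4 lowers this probability by at most $0.1$.

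Finally, run a sufficiently large constant number of independent copies, merging their $j$th batches. With probability at least $0.99$, more than half of the outputs lie in $\mathrm B(h^*,\rho)$. Return an output that is within $2\rho$ of more than half of the outputs. On this event one exists, and it is within $3\rho\le\epsilon$ of $h^*$. $\square$

The second half of the proof uses only the existence of a plan. So $n$ need not be known, since one can double it until (1) and (2) become feasible. In this regime, for fixed $k$ and up to the constant slack, unlimited computation saves at most a logarithmic factor in labels.

## 4 Batch Mode Active Learning with High Noise: A Three-Way Tradeoff

When $\epsilon$ is much smaller than $\nu$, the learner must also respond to where the noise lies. Noise placed on points shared by many classifiers can make all of them plausible at once. Predicting whether this can happen, within the noise bound, is a hard combinatorial problem. A learner that has solved the problem can order the follow-up labels in advance, while any other learner must wait and see.

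**Theorem 4.1.** *Fix $\gamma\in(0,1)$ and $\lambda\ge1$. For every $r\ge2$ there is a family $\mathcal I_r$ of inputs with the following properties.*

*(a) Every input in $\mathcal I_r$ has $\mathrm{OPT}_2(\lambda\nu,\epsilon/\lambda)\le n$.*

*(b) A polynomial-time learner solves $(\lambda\nu,\epsilon/\lambda)$ on $\mathcal I_r$ with $n$ requests and $r+2$ batches.*

*(c) Unless SAT has circuits of quasi-polynomial size, no learner running in quasi-polynomial time solves $(\nu,\epsilon)$ on all of $\mathcal I_r$ with $r$ batches and $2^{(\log S)^{1-\gamma}}n$ requests.*

*(d) Suppose that, for some $\xi>0$, SAT on inputs of length $s$ does not have circuits of size $O(2^{s^\xi})$. Then no learner with the time and request bounds of (c) solves $(\nu,\epsilon)$ on all of $\bigcup_r\mathcal I_r$ with $o(\log\log S/\log\log\log S)$ batches.*

We use two published results. A *game* consists of a bipartite multigraph $(V,E)$ without isolated vertices, an alphabet $\Sigma$, and a relation $R_e\subseteq\Sigma^2$ for each edge. An assignment $\sigma:V\to\Sigma$ *satisfies* $e=(v,v')$ if $(\sigma(v),\sigma(v'))\in R_e$.

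- **PCP theorem and parallel repetition** [15, 16]. There is an integer $C_0$ with the following property. Given a Boolean formula of length $s\ge2$ and an integer $t\ge1$, one can construct in time $s^{O(t)}$ a game with $|E|\le s^{C_0t}$ and $|V||\Sigma|\le s^{C_0t}$. If the formula is satisfiable, some assignment satisfies every edge. Otherwise, every assignment satisfies at most a fraction $2^{-t}$ of the edges.
- **Isolation** [17]. A randomized polynomial-time map turns a formula $\varphi$ into a formula $\varphi'$, all of whose solutions are solutions of $\varphi$. If $\varphi$ is satisfiable, then with inverse-polynomial probability $\varphi'$ has exactly one solution.

By repeating edges as evenly as possible, we can give a game any prescribed number of edges that is at least $|E|$. The fraction $2^{-t}$ then becomes at most $2^{1-t}$.

**The construction.** A *puzzle* of width $L$ is a list of $L$ formulas, each encoded in $s$ bits, exactly one of which is satisfiable. The index of that formula is the *answer*.

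Fix $s\ge2$ and an integer $\Gamma\ge\max\{s,2^r\}$, and let $\alpha=1/(10r)$. Starting from $Q_0=T_0=1$, define for $j=1,\dots,r$

$$W_j=2\cdot6^{j-1}Q_{j-1},\qquad L_j=4\Gamma Q_{j-1}/\alpha^3,\qquad B_j=T_{j-1}W_j^2,\qquad t_j=\lceil\log(2B_j^3L_j)\rceil,$$

$$m_j=L_js^{C_0t_j},\qquad Q_j=m_jQ_{j-1},\qquad T_j=m_j+L_jm_jT_{j-1}.$$

Also put $Q=Q_r$, $W_{r+1}=2\cdot6^rQ$, and $K=T_rW_{r+1}^2$.

We build a tree whose root has height $r$ and whose leaves have height $0$. Each node of height $j\ge1$ carries its own puzzle, of width $L_j$. Convert each formula $c$ of this puzzle into a game with parameter $t_j$ and exactly $m_j$ edges. The node has one child $(c,e)$ for each formula $c$ and each edge $e$ of its game.

The node also owns one *cell* $(c,v,\sigma)$ for each formula $c$, vertex $v$ of its game, and symbol $\sigma$. This makes at most $m_j$ cells. A leaf owns one cell. So a subtree of height $j$ has at most $T_j$ cells.

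Each cell consists of $K$ points, and $\mathcal X$ is the disjoint union of the cells. A point in a leaf has weight $w(x)=1$. A point in a cell $(c,v,\sigma)$ at height $j$ has weight $w(x)=\deg(v)W_j$. Let $Z=w(\mathcal X)$ and $\mathcal D=w/Z$.

We identify a classifier with its set of positive points. The concept space consists of the empty set and all sets of $2r+1$ points formed as follows. Follow a path from the root to a leaf. Whenever the path passes from a node to its child $(c,e)$, with $e=(v,v')$, choose $(\sigma,\sigma')\in R_e$. Take one point from each of the node's cells $(c,v,\sigma)$ and $(c,v',\sigma')$. Finally, take one point from the leaf.

Since $W_1=2$ and $2m_jW_j+W_j/2\le W_{j+1}/2$, induction gives

$$\text{the points of any }h\in\mathbb C\text{ in a subtree of height }j-1\text{ have total weight at most }W_j/2.\tag{4}$$

For a sufficiently large absolute constant $C_1$, set

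$$\nu=\frac{6^rQ}{Z},\qquad\epsilon=\frac1{2Z},\qquad n=\left\lceil C_1^r\lambda^3KQ\log(KT_r)\right\rceil.$$

Points are named by their node, cell, and index, and the puzzles are appended to the input.

Define $\mathrm{gain}(x)=w(x)(2\eta(x)-1)$ and $\mathrm{gain}(h)=\sum_{x\in h}\mathrm{gain}(x)$. For every classifier $h$,

$$Z\cdot\mathrm{er}(h)=\sum_xw(x)\eta(x)-\mathrm{gain}(h).\tag{5}$$

Call a child $(c,e)$ *genuine* if $c$ is the answer to its parent's puzzle, and *spurious* otherwise. The *trunk* consists of the root and all nodes reached from it through genuine children only. It has $Q/Q_j$ nodes of height $j$.

**Two ways to learn with few labels.** Both learners use two operations.

To *screen* a node, request each point it owns $O(\log|\mathcal X|)$ times, and *flag* the point if at least $3/16$ of its labels are positive. A cell is *lit* if it contains a flagged point. A child $(c,e)$ of a screened node, with $e=(v,v')$, is *open* if $(c,v,\sigma)$ and $(c,v',\sigma')$ are both lit for some $(\sigma,\sigma')\in R_e$.

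To *measure* a point $x$, estimate its gain to within $\beta=1/(4\lambda(2r+1))$, using $O(\lambda^2r^2w(x)^2\log|\mathcal X|)$ requests.

---

Algorithm: 2-batch Screen-and-Measure

1. Solve all puzzles by exhaustive search
2. Batch 1: screen every node of the trunk
3. Batch 2: measure every flagged point, and every point in the subtree of an open spurious child of a trunk node
4. Return the set of measured points whose estimated gain exceeds $\beta$

---

Algorithm: $(r+2)$-batch Screen-and-Measure

1. Batch 1: screen the root
2. Batches $2,\dots,r+1$: screen the open children of the nodes screened in the preceding batch
3. Batch $r+2$: measure every flagged point
4. Return the set of measured points whose estimated gain exceeds $\beta$

---

Each algorithm halts with an arbitrary output if it is about to exceed $n$ requests. The second runs in polynomial time.

**Lemma 4.2.** *Both algorithms solve $(\lambda\nu,\epsilon/\lambda)$.*

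*Proof.* We analyze the algorithms without the limit on requests, and show that it is not reached. By Hoeffding's inequality and a union bound, with probability at least $0.99$ the following all hold: flagged points have $\eta\ge1/8$, screened unflagged points have $\eta\le1/4$, and all measurements are accurate to within $\beta$. Suppose this event occurs.

We first check accuracy. We claim that every $h\in\mathbb C$ satisfies

$$\mathrm{gain}(h)\le\sum_{x\in h,\ x\text{ measured}}\max\{\mathrm{gain}(x),0\}.$$

A screened point that is not measured is unflagged, so its gain is at most $-w(x)/2$. This proves the claim if every point of $h$ is screened or measured. Otherwise, the first unscreened node on the path of $h$ is not open. Let its height be $j-1$. One of the two points of $h$ at its parent is then unflagged, and has gain at most $-W_j/2$. By (4), this cancels all possible gain from the rest of the path, which proves the claim.

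Every point in the output $\hat h$ has positive gain, and every other measured point has gain at most $2\beta$. Hence

$$\mathrm{gain}(\hat h)\ge\mathrm{gain}(h)-2\beta(2r+1)=\mathrm{gain}(h)-\frac1{2\lambda}.$$

By (5), the excess error is at most $\epsilon/\lambda$.

We next count requests. By (4), (5), and $\mathrm{er}(h^*)\le\lambda\nu$, we have $\sum_xw(x)\eta(x)\le2\lambda6^rQ$. So the flagged points have total weight at most $16\lambda6^rQ$. The sum of their squared weights is at most $8\lambda W_{r+1}^2\le8\lambda K$.

Suppose $s_j$ nodes of height $j\ge1$ are screened. For a child $(c,e)$ of such a node, with $e=(v,v')$, let its *load* be the number of lit cells of the form $(c,v,\cdot)$ or $(c,v',\cdot)$ at that node. A lit cell $(c,v,\sigma)$ contributes $\deg(v)$ to the total load, and contains a flagged point of weight $\deg(v)W_j$. So the total load is at most $8\lambda6^rQ/Q_{j-1}$. At most $8\lambda6^rQ/(Q_{j-1}B_j)$ children have load above $B_j$.

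Now fix a screened node and an unsatisfiable formula $c$ of its puzzle. Assign to each vertex a uniformly random lit symbol, or any symbol if none is lit. This satisfies each open edge of load at most $B_j$ with probability at least $B_j^{-2}$. There are therefore at most $B_j^2\,2^{1-t_j}m_j\le m_j/(B_jL_j)$ such edges. Summing over formulas and nodes, the number of open spurious children of height $j-1$ is at most

$$\frac1{B_j}\left(\frac{8\lambda6^rQ}{Q_{j-1}}+m_js_j\right).\tag{6}$$

In the first algorithm $s_j=Q/Q_j$. A node of height $j$ owns at most $KQ_j$ points, so at most $(r+1)KQ$ points are screened. The quantity (6) is at most $9\lambda6^rQ/B_j$. The squared weights in a subtree of height $j-1$ sum to at most $KT_{j-1}W_j^2=KB_j$. So the squared weights of all measured points sum to at most $8\lambda K+9r\lambda6^rKQ$.

In the second algorithm, $s_{j-1}$ is at most $m_js_j$ plus (6). Thus

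$$s_{j-1}Q_{j-1}\le2s_jQ_j+8\lambda6^rQ.$$

Since $s_r=1$, we get $s_jQ_j\le2^{O(r)}\lambda Q$ for all $j\ge0$. So $2^{O(r)}\lambda KQ$ points are screened.

Both algorithms therefore make at most $2^{O(r)}\lambda^3KQ\log|\mathcal X|\le n$ requests. $\square$

**A learner with few batches must anticipate an answer.** We will hide a single profitable point in a leaf of the trunk. A learner that cannot narrow down the answers to puzzles advances toward this point by only one level per batch. Let $S^*$ be an upper bound on $\Gamma$ and on the lengths of all inputs constructed with the given $s,r,\Gamma$.

**Lemma 4.3.** *Suppose a learner with $r$ batches, at most $\Gamma KQ$ requests, and running time at most $t^*$ solves $(\nu,\epsilon)$ for every choice of the puzzles. Then for some $j\in\{1,\dots,r\}$, a circuit of size $\mathrm{poly}(S^*,t^*)$ maps every puzzle of width $L_j$ to a list of at most $L_j/2$ indices containing its answer.*

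*Proof.* For each $j$, let $\pi_j$ be any distribution on puzzles of width $L_j$. For each puzzle, fix an assignment $\sigma^*$ satisfying all edges in the game of its answer $c^*$. Make the following random choices.

- Draw the puzzles independently, using $\pi_j$ at height $j$.
- In each cell, independently *mark* one of the $K$ points uniformly at random.
- Draw independent uniform edge indices $e_r,\dots,e_1$. They determine a path $z_r,\dots,z_0$ in the trunk, where $z_r$ is the root and $z_{j-1}$ is the genuine child of $z_j$ with edge $e_j$.

Let $\eta_0$ equal $1/2$ at the marked point of each cell $(c^*,v,\sigma^*(v))$ of each internal trunk node, and $0$ elsewhere. Let $x^*$ be the marked point of $z_0$. Let $\eta$ agree with $\eta_0$, except that $\eta(x^*)=1$.

Under $\eta$, the empty classifier has error

$$\frac1Z\Big(1+\sum_{j=1}^r\frac Q{Q_j}m_jW_j\Big)=\frac1Z\Big(1+2Q\sum_{j=1}^r6^{j-1}\Big)\le\nu.$$

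Some member of $\mathbb C$ consists of $x^*$ and $2r$ points with $\eta=1/2$, and so has gain $1$. No point except $x^*$ has positive gain, and every other leaf point has gain $-1$. Thus a successful output must contain $x^*$ and no other leaf point.

For $j\ge1$, let $\eta_j$ be $\eta_0$ with the whole subtree of $z_j$ set to zero. Couple the runs of the learner on $\eta,\eta_0,\dots,\eta_r$ as follows. They use the same coins, and the same fair bit for the $i$th request at $x$ whenever the label of $x$ is random. Call the run on $\eta_0$ the *reference run*. It is independent of $e_r,\dots,e_1$ and of the marks in the leaves.

Let $A_j$ be the event that the first $r-j$ batches of the reference run contain no marked point in the subtree of $z_j$. The event $A_r$ always holds. On $A_0$, the run on $\eta$ coincides with the reference run. The reference output has $x^*$ as its only leaf point with probability at most $1/K$. Therefore

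$$0.99\le\frac1K+\sum_{j=1}^r\mathbb P(A_j\setminus A_{j-1}).\tag{7}$$

Fix $j\ge1$, and let $\mathcal R$ be the multiset of requests in the first $r-j+1$ batches of the run on $\eta_j$. On $A_j$, these are also the first $r-j+1$ batches of the reference run. Call an index $c$ *heavy* if $\mathcal R$ has more than $\alpha Km_j$ requests in the subtrees of the children $(c,\cdot)$ of $z_j$.

If $\mathcal R$ has at most $\Gamma KQ_j/\alpha$ requests in the subtree of $z_j$, then at most $\Gamma Q_{j-1}/\alpha^2=\alpha L_j/4$ indices are heavy. So on $A_j\setminus A_{j-1}$, one of three events occurs.

1. *The reference run makes more than $\Gamma KQ_j/\alpha$ requests in the subtree of $z_j$.* Given that run and the puzzles, $z_j$ is uniform among $Q/Q_j$ nodes. By Markov's inequality, this event has probability at most $\alpha$.

2. *The answer at $z_j$ is not heavy, but $\mathcal R$ contains a marked point in the subtree of $z_{j-1}$.* Given the puzzles, $\mathcal R$ is independent of $e_j$ and of the marks in the subtree of $z_j$. Each request in the subtree of a genuine child of $z_j$ is such a marked point with probability $1/(m_jK)$. So this event has probability at most $\alpha$.

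3. *At most $\alpha L_j/4$ indices are heavy, and the answer at $z_j$ is one of them.*

Since $2r\alpha=0.2$ and $1/K\le0.1$, inequality (7) shows that for some $j$ the third event has probability at least $\alpha$.

The run on $\eta_j$ can be simulated without knowing the answer at $z_j$. Moreover, the puzzle at $z_j$ has law $\pi_j$, independently of the location of $z_j$, the other puzzles, the marks outside its subtree, and the coins and label bits. By averaging, we may fix all of the latter. We hardwire them into a circuit, together with $\eta_j$.

Given a puzzle, this circuit places it at $z_j$, builds the input, simulates the learner, and lists the heavy indices. If there are more than $\alpha L_j/4$ of them, it outputs the empty list. The circuit has size $\mathrm{poly}(S^*,t^*)$, with a bound that does not depend on $\pi_1,\dots,\pi_r$. Its list contains the answer with probability at least $\alpha$ under $\pi_j$.

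There must be a single $j$ for which such a circuit exists for *every* $\pi_j$. Otherwise we could choose a failing $\pi_j$ for each $j$, and contradict what we have just proved. For this $j$, the minimax theorem gives a distribution on such circuits that lists the answer to each fixed puzzle with probability at least $\alpha$.

Sample $O(sL_j/\alpha)$ circuits from this distribution. There are at most $2^{sL_j}$ puzzles. By a Chernoff bound and a union bound, for some sample the answer to every puzzle appears in at least a fraction $\alpha/2$ of the lists. At most $(\alpha L_j/4)/(\alpha/2)=L_j/2$ indices can appear that often. The final circuit outputs those indices. $\square$

*Proof of Theorem 4.1.* We first bound the size of the construction. Let $\Theta_j=\max\{\Gamma,T_j,W_{j+1}\}$, so that $\Theta_0=\Gamma$. The definitions give $L_j,B_j\le\Theta_{j-1}^{O(1)}$. Hence $t_j=O(\log\Theta_{j-1})$ and

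$$\log\Theta_j=O(\log s\cdot\log\Theta_{j-1}).$$

Also $|\mathcal X|\le KT_r\le\Theta_r^4$ and $N\le|\mathcal X|^{2r+1}+1$. So there is a constant $C_2\ge2$, depending only on $\lambda$, such that

$$\log S\le\ell\log\Gamma,\qquad\text{where }\ell=\lceil C_2\log s\rceil^r.$$

Choose $a=\lceil2/\gamma\rceil$ and $\Gamma=2^{\ell^a}$. Then we may take $S^*=2^{\ell^{a+1}}$, and the inputs can be built from the puzzles in time $\mathrm{poly}(S^*)$. Let $\mathcal I_r$ consist of these inputs, over all $s$ and all choices of puzzles. Parts (a) and (b) follow from Lemma 4.2.

Since $(1-\gamma)(a+1)\le a-1$ and $\ell\ge2^r$, for all large $s$, uniformly in $r$,

$$2^{(\log S)^{1-\gamma}}n\le2^{\ell^{a-1}}\cdot2^{O(r)}\lambda^3\ell^{a+1}\cdot KQ\le\Gamma KQ.$$

So Lemma 4.3 applies to any learner as in (c). It gives a circuit of size $2^{\ell^{O(1)}}$ that halves every puzzle of some width $L=L_j$.

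We use this circuit to solve any formula $\varphi'$ that has exactly one solution, and whose restrictions can be encoded in $s$ bits. Maintain at most $L/2$ distinct partial assignments to the first $i$ variables, one of which extends to the solution. Extend each in both ways to the next variable. The corresponding restrictions of $\varphi'$, padded with unsatisfiable formulas, form a puzzle of width $L$. The circuit reduces the list to at most $L/2$ partial assignments again. When all variables are assigned, check the remaining candidates.

By isolation, this gives a randomized circuit with one-sided error for SAT on inputs of length $s^{\Omega(1)}$. Repeat it until the error probability is less than the reciprocal of the number of inputs, and fix the random bits. We obtain deterministic circuits for SAT of size $2^{\ell^{O(1)}}$. For fixed $r$ this is quasi-polynomial, which proves (c).

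For (d), fix a small $\zeta>0$ and take $r=\lfloor\zeta\log s/\log\log s\rfloor$. Then $\ell=s^{\zeta+o(1)}$, and

$$\frac{\log\log S^*}{\log\log\log S^*}=(1+o(1))(a+1)\,r.$$

A learner as in (d) thus uses at most $r$ batches on these inputs when $s$ is large. The same argument gives circuits for SAT of size $2^{s^{O(\zeta)}}$, where the implied constant does not depend on $\zeta$. For small enough $\zeta$, this contradicts the assumption. $\square$

On $\mathcal I_r$, a learner can therefore have few labels and few batches, or few labels and little computation, but under the assumption in (c) it cannot have all three. The constant slack that suffices in Theorem 3.1 does not help here, since $\lambda$ is arbitrary. Nor does the difficulty come from a misspecified concept space. For every $\eta$ on which Lemma 4.3 requires success, $\mathbb C$ contains a Bayes optimal classifier.

## 5 Consequences for Buy-in-Bulk Costs

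We now turn to total cost. Consider the simplest of the cost functions proposed in [1], under which a batch of $q$ requests costs $c(q)=b+q$ for a set-up charge $b$. When $b$ is large, the total cost is determined mainly by the number of batches.

**Corollary 5.1.** *Suppose $c(q)=b+q$.*

*(a) Under the conditions of Theorem 3.1, and for fixed $k$, a polynomial-time learner solves $(\nu,\epsilon)$ at cost at most $kb+O(n\log N)$.*

*(b) Fix $R\ge1$, $\lambda\ge1$, and $\gamma\in(0,1)$, and let $b=2^{(\log S)^{1-\gamma}}n$. On inputs with $n\ge\mathrm{OPT}_2(\lambda\nu,\epsilon/\lambda)$, cost $2b+n$ is sufficient. Unless SAT has circuits of quasi-polynomial size, no polynomial-time learner solves $(\nu,\epsilon)$ on all such inputs at cost at most $R(2b+n)$.*

*Proof.* Part (a) is immediate from Theorem 3.1. A learner as in (b) pays at most $3Rb$, so it uses at most $3R$ nonempty batches and at most $3Rb$ requests. For large $S$, the latter is at most $2^{(\log S)^{1-\gamma/2}}n$. Apply Theorem 4.1(c) with $\gamma/2$ and $r=\lceil3R\rceil$. $\square$

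In the low-noise regime, once $b$ is much larger than $n\log N$, an efficient learner pays essentially just the $k$ set-up charges. For general $\epsilon$, even a far larger set-up charge does not allow a constant-factor approximation of the optimal cost, under the same assumption on SAT.

## 6 Conclusions

We studied labels, rounds, and running time together, for agnostic active learning with an explicitly given concept space. When the desired excess error is a large multiple of the noise bound, an efficient learner matches any fixed number of batches. It pays a logarithmic factor in labels and a constant slack in the parameters. For smaller excess error, and assuming SAT has no quasi-polynomial circuits, two well-planned batches can outperform any fixed number of efficiently chosen ones by an almost polynomial factor in labels.

Several questions remain. The algorithm of Section 3 takes time $N^{O(k)}$, and we do not know whether its guarantee can be achieved in time polynomial in both $N$ and $k$. In the hard instances $\nu/\epsilon$ grows with the input, so our results do not cover intermediate cases such as $\epsilon=\nu$. Those instances are built for the reduction, and their two-batch learner is improper. It would be interesting to find the same tradeoff for proper learning, or for a familiar geometric class. Finally, Theorem 4.1(d) forces only about $\log\log S$ batches. We do not know whether some number of batches of this order always lets an efficient learner come close to the best two-batch learner.
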